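\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lsig}{\underline{\sigma}}
\newcommand{\Lap}[1]{\mathsf{Lap}(#1)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dr}[3]{\mathrm{D}_{#1}\left(#2\middle\|#3\right)}
\DeclareMathOperator{\sign}{sign}

\title{Symmetry Is Enough:\\Optimal Private Mean Estimation\\without Tail Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample mean has mean squared error $\sigma^2/n$ for every distribution of variance $\sigma^2$. Bun and Steinke (NeurIPS 2019) showed that a differentially private algorithm can match this up to an additive term of order $\sigma^2\log n/(n\eps)^2$, provided that the distribution is symmetric and subgaussian.

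We remove the subgaussian assumption. One algorithm, which is not told $\sigma$, has error $\sigma^2/n+O(\sigma^2\log(2+n\eps^2)/(n\eps)^2)$ for every symmetric distribution of finite variance. The error does not depend on the a priori range of the mean, and the number of samples required is optimal up to a constant factor. As $n\eps^2\to\infty$, the second term is optimal including its leading constant, even among algorithms designed for Gaussians of known variance. These results hold under both concentrated and pure differential privacy.

The main tool is a soft form of clipping. At clipping level $c\sigma$, it increases the asymptotic variance by a relative amount of only $O(e^{-c^2/2})$, however heavy the tails are.
\end{abstract}

\section{Introduction}

Suppose that $n$ individuals each contribute one independent sample from an unknown distribution $\mathcal D$ on $\RR$, and that we wish to publish an estimate of its mean $\mu$. If privacy is of no concern, the sample mean has mean squared error $\sigma^2/n$, where $\sigma^2$ is the variance. Nothing else about $\mathcal D$ matters.

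Under \emph{differential privacy} \cite{DMNS06} the tails of $\mathcal D$ do matter. A private algorithm must limit the influence of each sample, and usually does so by clipping or trimming. For light tails this changes the estimate very little. If only the variance is bounded, an error of order $\sigma^2/(n\eps)$ is unavoidable \cite{BD14,KSU20}. For constant $\eps$, this is already as large as the sampling error.

In this work we show that heavy tails cost nothing when $\mathcal D$ is symmetric about its mean. The minimax error over all symmetric distributions of variance $\sigma^2$ agrees with the minimax error over Gaussians in its first two terms, including the constants.

\subsection{Background}

Two datasets in $\RR^n$ are \emph{neighbours} if they differ in at most one entry. We write $\mathrm D_\alpha$ for the R\'enyi divergence of order $\alpha$.

\begin{defn}[Pure and Concentrated Differential Privacy \cite{DMNS06,DR16,BS16}]
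A randomized algorithm $M$ is $\eps$-DP if $\dr{\infty}{M(x)}{M(x')}\le\eps$ for all neighbours $x,x'$. It is $\frac12\eps^2$-CDP if $\dr{\alpha}{M(x)}{M(x')}\le\frac12\eps^2\alpha$ for all neighbours $x,x'$ and all $\alpha\in(1,\infty)$.
\end{defn}

We treat the two notions together using an index $p\in\{1,2\}$. The term \emph{$\eps$-private} means $\eps$-DP when $p=1$ and $\frac12\eps^2$-CDP when $p=2$. Throughout, $0<\eps\le\overline\eps$ for an arbitrary fixed constant $\overline\eps\ge1$. Unspecified constants depend only on $\overline\eps$.

Our starting point is the main theorem of Bun and Steinke, which they proved by analysing the smooth sensitivity of the trimmed mean.

\begin{thm}[{\cite[Thm.~6]{BS19}}]\label{thm:bs}
Given $\sigma>0$, $a<b$, and $n\ge O(\log((b-a)/\sigma)/\eps)$, some $\frac12\eps^2$-CDP algorithm $M$ satisfies
$$\E_{X\leftarrow\mathcal D^n}\left[(M(X)-\mu)^2\right]\le\frac{\sigma^2}{n}+\frac{\sigma^2}{n^2}\cdot O\left(\frac{\log((b-a)/\sigma)}{\eps}+\frac{\log n}{\eps^2}\right)$$
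for every symmetric $\sigma$-subgaussian distribution $\mathcal D$ with mean $\mu\in[a,b]$.
\end{thm}

For distributions that are only known to have finite variance $\sigma^2\ge\lsig^2$, their bound is $\frac{\sigma^2}{n}\cdot O\big(\frac{\log(n(b-a)/\lsig)}{\eps}+\frac1{\eps^2}\big)$ \cite[Thm.~7]{BS19}.

\subsection{Our Contributions: Private Mean Estimation}

Our main result gives a stronger conclusion than Theorem \ref{thm:bs} from a weaker hypothesis.

\begin{thm}[Mean Estimation for Symmetric Distributions. Corollary \ref{cor:main}]\label{thm:intro-main}
There is a constant $C_0$ for which the following holds. Let $\lsig>0$, $a<b$, $R=2+(b-a)/\lsig$, and $n\ge C_0(\log R)^{1/p}/\eps$. There is an $\eps$-private algorithm $M:\RR^n\to\RR$ such that, for every $\sigma\ge\lsig$ and every symmetric distribution $\mathcal D$ with mean $\mu\in[a,b]$ and variance at most $\sigma^2$,
$$\E_{X\leftarrow\mathcal D^n}\left[(M(X)-\mu)^2\right]\le\frac{\sigma^2}{n}+\frac{\sigma^2}{n^2}\cdot O\left(\frac{\log(2+n\eps^2)}{\eps^2}\right).$$
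\end{thm}

No moment beyond the second is assumed. The leading term involves the variance, which can be much smaller than the squared subgaussian parameter, and the algorithm needs no upper bound on it. The range $b-a$ no longer appears in the error, and $\log n$ is replaced by $\log(2+n\eps^2)$. Under CDP, the required sample size grows as $\sqrt{\log R}$ instead of $\log R$.

The bound cannot be improved. To state this exactly, let $V_p(\eps)$ be the infimal variance of additive noise that makes every real query of sensitivity one $\eps$-private (Definition \ref{defn:V}). There is a closed form for $V_1$ \cite{GV16}. We give none for $V_2$, but $1/(e^{\eps^2}-1)\le V_2(\eps)\le1/\eps^2$.

\begin{thm}[Exact Cost of Privacy. Theorem \ref{thm:lb} and Corollary \ref{cor:main}]\label{thm:intro-exact}
In the setting of Theorem \ref{thm:intro-main}, let $\lsig\le\sigma\le b-a$. Take any class of symmetric distributions with mean in $[a,b]$ and variance at most $\sigma^2$ that contains $\mathcal N(\mu,\sigma^2)$ for all $\mu\in[a,b]$. Let $\mathcal R$ be the minimax mean squared error of $\eps$-private algorithms over this class. Then
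$$\mathcal R=\frac{\sigma^2}{n}+\Theta\left(\frac{\sigma^2\log(2+n\eps^2)}{n^2\eps^2}\right).$$
If $n\eps^2\to\infty$ and $\log R=o((n\eps)^p)$, then
$$\mathcal R=\frac{\sigma^2}{n}+(8+o(1))\,V_p(\eps)\,\frac{\sigma^2\log(n\eps^2)}{n^2},$$
and this error is attained without knowledge of $\sigma$.
\end{thm}

The condition on $n$ is also tight up to a constant factor (Proposition \ref{prop:range}). We have not optimized the constants. They are large, and our bound on the $o(1)$ term decays slowly.

\subsection{Our Contributions: Soft Clipping}

We describe the idea informally, taking $\mu=0$ and $\sigma=1$. For an odd increasing function $\psi$, the root $\theta$ of $\sum_i\psi(X_i-\theta)=0$ has asymptotic variance $\frac1n\E[\psi^2]/\E[\psi']^2$ \cite{Hub64}. If $|\psi|\le c$, releasing this root privately adds variance of order $c^2/(n\eps)^2$.

The usual choice of $\psi$ is clipping to $[-c,c]$. Consider a distribution with mass $1/c^2$ just outside $\pm c$ and the rest at zero. The asymptotic variance is then about $(1+2/c^2)/n$. Balancing the two losses leaves an excess error of order $1/(n^{3/2}\eps)$, which is far more than Theorem \ref{thm:intro-main} allows. We instead use
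\begin{equation}\label{eq:psi}
\psi(x)=\int_0^x\frac{\mathrm du}{1+e^{(u^2-c^2)/2}}.
\end{equation}
This function is bounded by $c+1/c$, and it satisfies the pointwise inequality
$$\psi(x)^2+2\,(1-\psi'(x))\le x^2+2e^{-c^2/2}.$$
So whatever a sample takes away from the denominator $\E[\psi']^2$, it also takes away from the numerator $\E[\psi^2]$, up to an exponentially small amount. We may therefore take $c^2=2\log(n\eps^2)$ for every distribution.

It remains to turn this into a finite-sample statement with unknown variance. The variance cannot be estimated uniformly over our class, and setting aside a constant fraction of the data would spoil the leading term. We condition on the magnitudes $|X_i-\mu|$ and use only the randomness of the signs. We then choose the scale by a randomized rule based on pairwise differences, whose outcome is almost independent of the signs. As a by-product, our guarantee holds for every fixed vector of magnitudes (Theorem \ref{thm:main}). In particular, the samples need not be identically distributed.

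\subsection{Other Related Work}

Several works match the leading constant of the sample mean under light tails. Karwa and Vadhan \cite{KV18} do so for Gaussian confidence intervals, and Chen, Ding, Majid, and McKelvie \cite{CDMM26} for multivariate Gaussians. Chen, Pasupathy, and Awan \cite{CPA26} treat subexponential distributions with bounded density. They need no symmetry, and their estimate is within $\widetilde O(1/(n\eps))$ of the sample mean in probability. Like us, they spend a vanishing share of the privacy budget on preliminary steps. Data-dependent clipping was studied earlier in \cite{Smi11,HLY21}.

The closest result that we know for symmetric heavy-tailed data is due to Kamath, Mouzakis, Regehr, Singhal, Steinke, and Ullman \cite[Thm.~1.4]{KMR+23}. If the $k$th absolute central moment is at most one for some $k>2$, their $(\eps,\delta)$-DP estimator has error $O(1/n+(n\eps)^{-2+2/k}+\delta\mu^2/n)$. Their estimator is exactly unbiased, and ours is not. On the other hand, we obtain the exponent $-2$, up to the necessary logarithm, already for $k=2$, and with leading constant one. Novikov, Steurer, and Tiegel \cite{NST23} showed that symmetry can replace moment assumptions in estimation from corrupted data.

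Our proofs use several known ideas. Controlling the asymptotic variance through a pointwise bound on $2\psi'-\psi^2$ is the method of Huber's minimax theory \cite{Hub64}. Private M-estimation by noisy iteration appears in \cite{ABL23}, and iterative private refinement of a mean in \cite{BDKU20}. Our quantile search is a variant of probabilistic bisection \cite{Hor63,BZ74}. The quantity $V_1$ is known to govern private mean estimation for bounded data \cite{KSW24}.

\section{Preliminaries}

We write $[x]_I$ for the point of the closed interval $I$ nearest to $x$, and $\Lap{s}$ for the distribution with density $e^{-|x|/s}/2s$.

\subsection{Differential Privacy}

Write $P\approx_\eps Q$ if the divergence bounds that define $\eps$-privacy hold between $P$ and $Q$ in both directions. We use the following standard facts \cite{DR14,BS16}.

\begin{lem}\label{lem:dp}
\begin{enumerate}
\item The relation $\approx_\eps$ is preserved by postprocessing and by taking mixtures with common weights. For $\alpha\in(1,\infty)$, the quantity $e^{(\alpha-1)\dr{\alpha}{P}{Q}}$ is jointly convex in $(P,Q)$.
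\item Every $\eps$-DP algorithm is $\frac12\eps^2$-CDP.
\item An adaptive composition of $\eps_i$-private algorithms is $(\sum_i\eps_i^p)^{1/p}$-private.
\item If $M$ is $\eps$-private, then $M(x)\approx_{n\eps}M(x')$ for all $x,x'\in\RR^n$.
\item Adding $\Lap{\Delta/\eps}$ to a query of sensitivity $\Delta$ is $\eps$-DP.
\end{enumerate}
\end{lem}

\begin{lem}[{Sparse Vector \cite[Thm.~3.23]{DR14}}]\label{lem:svt}
Let $f_0,f_1,\dots$ have sensitivity $\Delta$, and let $\tau\in\RR$. Draw $\nu\leftarrow\Lap{2\Delta/\eps}$ and $\nu_j\leftarrow\Lap{4\Delta/\eps}$ independently. Reporting the first $j$ with $f_j(x)+\nu_j\le\tau+\nu$, or that there is none, is $\eps$-DP.
\end{lem}

\subsection{Symmetric Distributions}

A sample from a distribution symmetric about $\mu$ can be written as
\begin{equation}\label{eq:model}
X_i=\mu+\xi_iy_i\qquad(i=1,\dots,n),
\end{equation}
where $y_i\ge0$ and the $\xi_i$ are independent uniform signs, independent of $y$. In our upper bounds, $y$ is a fixed vector until Corollary \ref{cor:main}, and we put $v=\frac1n\sum_iy_i^2$. For a sum $W=\sum_i\xi_iz_i$ with fixed coefficients, we have $\E[W^4]\le3\E[W^2]^2$ and $\PP[|W|\ge t]\le2e^{-t^2/2\E[W^2]}$.

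\section{Noise Distributions}

\begin{defn}\label{defn:V}
A real random variable $Z$ is $\eps$-admissible if $Z+u\approx_\eps Z$ for all $u\in[-1,1]$. Let $V_p(\eps)$ be the infimum of $\E[Z^2]$ over $\eps$-admissible $Z$.
\end{defn}

The infimum may be restricted to $Z$ of mean zero. Laplace and Gaussian noise give $V_p(\eps)\le2/(p\eps^2)$. In the other direction, the $\chi^2$-divergence of $Z+1$ from $Z$ is at most $e^{\eps^2}-1$, so Cauchy--Schwarz gives $1\le(e^{\eps^2}-1)\E[Z^2]$. Hence $V_p(\eps)=\Theta(1/\eps^2)$. Geng and Viswanath \cite{GV16} proved that
\begin{equation}\label{eq:staircase}
V_1(\eps)=\frac{2^{-2/3}e^{-2\eps/3}(1+e^{-\eps})^{2/3}+e^{-\eps}}{(1-e^{-\eps})^2}.
\end{equation}

We need two stability properties of $V_p$. The first lets an algorithm give up a small part of its budget.

\begin{lem}\label{lem:cont}
For $0<\beta\le1/10$, we have $V_p((1-\beta)^{1/p}\eps)\le(1+O(\sqrt\beta))\,V_p(\eps)$.
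\end{lem}
\begin{proof}
For $p=1$, this holds because $\eps^2V_1(\eps)$ extends to a smooth positive function on $[0,\overline\eps]$, by \eqref{eq:staircase}.

Let $p=2$, let $Z$ be $\eps$-admissible, and put $t=3\sqrt\beta<1$. Let $Z'$ equal $Z+\Lap{\sqrt t/\eps}$ with probability $1-t$, and $\Lap{2/\eps}$ otherwise, with all choices independent. Then $\E[Z'^2]\le\E[Z^2]+10t/\eps^2$. It suffices to show that $d:=\dr{\alpha}{Z'+u}{Z'}\le(1-\beta)\alpha\eps^2/2$ whenever $|u|\le1$.

Both components of $Z'$ provide $(\eps/\sqrt t)$-DP. So if $\alpha\ge4/(\eps\sqrt t)$, then $d\le\eps/\sqrt t\le\alpha\eps^2/4$. Otherwise $z:=\alpha(\alpha-1)\eps^2/2\le8/t$, and concavity gives $1-e^{-3z/4}\ge(1-e^{-6})zt/8\ge zt/9$. By joint convexity,
$$e^{(\alpha-1)d}\le(1-t)e^z+te^{z/4}=e^z\left(1-t(1-e^{-3z/4})\right)\le e^{z(1-t^2/9)}=e^{z(1-\beta)}.\qedhere$$
\end{proof}

The second says that nearly admissible noise cannot have much smaller variance.

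\begin{lem}\label{lem:near}
Let $\eps_k\in(0,\overline\eps]$, and let $Z_k$ be real random variables. Suppose that for each $u\in[-1,1]$ there are $Z_{k,u}$ with $Z_k+u\approx_{\eps_k}Z_{k,u}$ and $\TV(Z_{k,u},Z_k)=o(\eps_k)$ as $k\to\infty$. Then $\E[Z_k^2]\ge(1-o(1))V_p(\eps_k)$.
\end{lem}
\begin{proof}
If not, pass to a subsequence on which $\E[Z_k^2]\le(1-\kappa)V_p(\eps_k)$ for some $\kappa>0$, and on which $\eps_k$ has a limit $\eps$.

Suppose that $\eps>0$. The $Z_k$ are tight, so we may assume that they converge weakly to some $Z$. Then $Z_{k,u}$ also converges to $Z$. R\'enyi divergences of orders in $(1,\infty]$ are jointly lower semicontinuous under weak convergence \cite[Thm.~19]{vEH14}, so $Z$ is $\eps$-admissible. Fatou's lemma, the monotonicity of $V_p$, and Lemma \ref{lem:cont} give $V_p(\eps)\le\E[Z^2]\le(1-\kappa)V_p(\eps)$, a contradiction.

Suppose that $\eps=0$. We may assume that $Y_k=\eps_kZ_k$ converges weakly to some $Y$ with $\E[Y^2]\le(1-\kappa)2/p$. Let $f$ be bounded, with a bounded Lipschitz derivative. If $P\approx_{\eps_k}Q$, then
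$$\E_P[f]-\E_Q[f]\le(1+o(1))\,\eps_k\,\E_Q[|f|^p]^{1/p}.$$
Indeed, $|\mathrm dP/\mathrm dQ-1|\le e^{\eps_k}-1$ when $p=1$, and $\chi^2(P\|Q)\le e^{\eps_k^2}-1$ when $p=2$. Apply this to $Y_k+\eps_k$ and $\eps_kZ_{k,1}$. The left side is $\eps_k\E[f'(Y_k)]+o(\eps_k)$. Dividing by $\eps_k$ and taking limits gives
$$\E[f'(Y)]\le\E[|f(Y)|^p]^{1/p}.$$
Take $f_\ell(y)=\ell\tanh(y/\ell)$ and let $\ell\to\infty$ to obtain $\E[|Y|^p]\ge1$. If $p=1$, also take $f_\ell|f_\ell|$ to obtain $\E[Y^2]\ge2\E[|Y|]\ge2$. In both cases $\E[Y^2]\ge2/p$, a contradiction.
\end{proof}

\section{Lower Bounds}

This section identifies the error that our algorithm has to reach. The bounds hold for Gaussians of known variance.

\begin{thm}\label{thm:lb}
Let $b-a\ge\sigma>0$, let $M$ be $\eps$-private, and put
$$\mathcal R(M)=\sup_{\mu\in[a,b]}\E_{X\leftarrow\mathcal N(\mu,\sigma^2)^n}\left[(M(X)-\mu)^2\right].$$
As $n\eps^2\to\infty$, uniformly in $M$ and the other parameters,
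$$\mathcal R(M)\ge\frac{\sigma^2}{n}+(8-o(1))\,V_p(\eps)\,\frac{\sigma^2\log(n\eps^2)}{n^2}.$$
Moreover, $\mathcal R(M)\ge\sigma^2/n+\Omega(\sigma^2\log(2+n\eps^2)/(n\eps)^2)$ whenever $n\eps$ exceeds a sufficiently large constant.
\end{thm}

We first bound how well a private algorithm can approximate the sum of its inputs.

\begin{lem}\label{lem:sum}
As $n\eps^2\to\infty$, uniformly over $\mu\in\RR$ and $\eps$-private algorithms $A$,
$$\E_{X\leftarrow\mathcal N(\mu,1)^n}\Big[\Big(A(X)-\sum_iX_i\Big)^2\Big]\ge(8-o(1))\,V_p(\eps)\log(n\eps^2).$$
\end{lem}
\begin{proof}
Take any sequence of instances with $n\eps^2\to\infty$. By translation, assume $\mu=0$. Fix $\kappa\in(0,1)$, and set
$$r=(1-\kappa)\sqrt{2\log(n\eps^2)},\qquad Z=\frac{A(X)-\sum_iX_i}{2r}.$$
Since $\kappa$ is arbitrary, it suffices to check the hypothesis of Lemma \ref{lem:near} for $Z$. Let $\omega$ be the standard Gaussian density at $r+1$. Note that $\omega n\eps^2\to\infty$.

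Fix $u\in[-1,1]$, and let $P_\pm$ be uniform on $[\pm ru-1,\pm ru+1]$. Then $\mathcal N(0,1)=\omega P_++\omega P_-+(1-2\omega)P_0$ for some distribution $P_0$. Generate $X$ from this mixture, labelling each entry $+$, $-$, or $0$. Let $K$ count the nonzero labels and $K_+$ the labels $+$. Form a neighbour $X'$ by choosing a uniformly random entry labelled $+$, subtracting $2ru$ from it, and relabelling it $-$. If $K_+=0$, let $X'=X$.

Given their respective label counts, $X$ and $X'$ have the same conditional distribution. Given $K$, the count $K_+$ is $\mathsf{Binomial}(K,\frac12)$. By unimodality, the total variation distance between $K_+$ and $K_+-1$ is the largest binomial probability, which is at most $(K+1)^{-1/2}$. The same bound therefore holds between $K_+$ and $\max\{K_+-1,0\}$. Thus both $\TV(X',X)$ and $\PP[K_+=0]$ are at most
$$\E[(K+1)^{-1/2}]\le\E[1/(K+1)]^{1/2}\le(2\omega n)^{-1/2}=o(\eps).$$

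Let $Z_u=(A(X')-\sum_iX_i)/2r+u$. Conditioning on $(X,X')$ shows that $Z+u\approx_\eps Z_u$. Unless $K_+=0$, we have $Z_u=(A(X')-\sum_iX_i')/2r$. Hence $\TV(Z_u,Z)=o(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
We may assume that $\sigma=1$ and that $M$ takes values in $[a,b]$. As in the van Trees inequality, we integrate by parts against a prior. Draw $\mu$ from the density $g(\mu)=2\sin^2(\pi(\mu-a))$ on $[a,a+1]$, for which $\int g'^2/g=4\pi^2$.

Let $\overline X$ be the sample mean, $\Delta=M(X)-\overline X$, and $D=\E[\Delta^2]^{1/2}$. Since $\frac{\mathrm d}{\mathrm d\mu}\E[\Delta\mid\mu]=n\E[\Delta(\overline X-\mu)\mid\mu]$, Cauchy--Schwarz gives
$$\E[\Delta(\overline X-\mu)]=-\frac1n\int g'(\mu)\,\E[\Delta\mid\mu]\,\mathrm d\mu\ge-\frac{2\pi D}{n}.$$
Therefore $\mathcal R(M)\ge1/n+D^2-4\pi D/n$. Lemma \ref{lem:sum} with $A=nM$ gives $(nD)^2\ge(8-o(1))V_p(\eps)\log(n\eps^2)$, which tends to infinity. This proves the first claim.

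The second claim follows when $n\eps^2\ge K_0$, for a large constant $K_0$. If $1/8\le n\eps^2<K_0$, then $M$ is also $\sqrt{K_0/n}$-private, and $\sqrt{K_0/n}\le1$ because $n\ge n\eps/\overline\eps$ is large. So $\mathcal R(M)-1/n=\Omega(1/n)=\Omega(1/(n\eps)^2)$.

Finally, let $n\eps^2<1/8$ and $\delta=1/(n\eps)\le1$. Samples from $\mathcal N(a,1)^n$ and $\mathcal N(a+\delta,1)^n$ can be coupled to differ in at most $n\delta/2$ entries on average. By Pinsker's inequality, each differing entry changes the output by at most $\eps/2$ in total variation. The two output distributions thus overlap in mass at least $3/4$. This gives $\mathcal R(M)\ge\frac34\cdot\frac{\delta^2}4\ge\frac1n+\frac{\delta^2}{16}$.
\end{proof}

For completeness, we record the standard group privacy bound on the sample size.

\begin{prop}\label{prop:range}
Every $\eps$-private $M$ has $\mathcal R(M)\ge(b-a)^2e^{-(n\eps)^p}/16$.
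\end{prop}
\begin{proof}
Let $q_\mu=\PP[M(X)\le(a+b)/2]$ when the mean is $\mu$. If $q_a\le1/2$, the error at $a$ is at least $(b-a)^2/8$. Otherwise, Lemma \ref{lem:dp} (with $\alpha=2$ if $p=2$) gives $q_b\ge q_a^2e^{-(n\eps)^p}\ge e^{-(n\eps)^p}/4$. The error at $b$ is at least $q_b(b-a)^2/4$.
\end{proof}

If $1\le(n\eps)^p\le\log((b-a)/\sigma)$, this is at least $\sigma(b-a)/16$, whereas the bound in Theorem \ref{thm:intro-main} would be $O(\sigma^2)$.

\section{Softly Clipped Mean}\label{sec:soft}

From now on, write $N=n\eps$ and assume $N\ge C_0(\log R)^{1/p}$. Set
$$L=\max\{L_0,\log(n\eps^2)\},\quad c=\sqrt{2L},\quad\lambda=e^{-L},\quad m=c+\frac1c,\quad\gamma=L^{-1/5},\quad H=\frac m\gamma.$$
Here $L_0$ is an absolute constant large enough that $\gamma\le1/100$. We have $L=O(\log N)$ and $n\ge N/\overline\eps$. Hence, for sufficiently large $C_0$,
\begin{equation}\label{eq:params}
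n\ge\gamma^{-7},\qquad\frac\lambda n\le\frac1{N^2},\qquad\frac1{\gamma^4n^2}=O\left(\frac{\gamma L}{N^2}\right),\qquad m^2\le2L+3.
\end{equation}

\begin{defn}[Softly Clipped Mean]
Let $\psi$ be given by \eqref{eq:psi}. For a scale $s>0$, let
$$\Psi_s(\theta)=\frac sn\sum_{i=1}^n\psi\left(\frac{X_i-\theta}{s}\right).$$
The softly clipped mean $\hat\theta_s$ is the unique root of the strictly decreasing function $\Psi_s$.
\end{defn}

\begin{lem}\label{lem:psi}
For all $x\in\RR$,
\begin{equation}\label{eq:key}
\psi(x)^2+2(1-\psi'(x))\le x^2+2\lambda.
\end{equation}
Moreover, with $z=\min\{|x|,c\}$,
$$|\psi(x)|\le\min\{|x|,m\},\quad0\le1-\psi'(x)\le\lambda+\frac{z^2}{c^2},\quad|\psi''(x)|\le z,\quad|\psi'''(x)|\le1+z^2.$$
\end{lem}
\begin{proof}
By symmetry, take $x\ge0$. Let $h=1-\psi'=\lambda e^{x^2/2}/(1+\lambda e^{x^2/2})$, so that $h'=xh(1-h)$. Since $0\le\psi\le x$,
$$\frac{\mathrm d}{\mathrm dx}\left(x^2-\psi^2-2h\right)\ge2x-2x(1-h)-2xh(1-h)=2xh^2\ge0.$$
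The function being differentiated equals $-2h(0)\ge-2\lambda$ at zero. This proves \eqref{eq:key}.

Next, $1-h\le\min\{1,e^{(c^2-x^2)/2}\}$. Integrating gives $\psi\le c+1/c$. As $xe^{-x^2/2}$ and $x^2e^{-x^2/2}$ decrease on $[c,\infty)$, we also get $x(1-h)\le z$ and $x^2(1-h)\le z^2$. This bounds $\psi''=-xh(1-h)$ and $\psi'''=-h(1-h)(1+x^2(1-2h))$. Finally, $h\le\min\{1,\lambda e^{x^2/2}\}$. The function $\lambda e^{x^2/2}$ is convex in $x^2$ and equals $\lambda$ at $0$ and $1$ at $c$, so $h\le\lambda+z^2/c^2$.
\end{proof}

\subsection{Error of the Softly Clipped Mean}

We work in the model \eqref{eq:model}. Define the nonrandom quantities
$$Q(s)=\frac1n\sum_i\min\{y_i^2/s^2,H^2\},\qquad A(s)=\frac1n\sum_i\psi(y_i/s)^2\le Q(s).$$
Call $s$ \emph{safe} if $Q(s)\le1-\gamma$. Any scale larger than a safe scale is safe.

\begin{prop}\label{prop:error}
If $s$ is safe, then
$$\E[(\hat\theta_s-\mu)^2]\le\frac vn+O\left(\frac{s^2}{N^2}\right)\qquad\text{and}\qquad\E[(\hat\theta_s-\mu)^4]^{1/2}\le\frac{7s^2A(s)}{n}.$$
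\end{prop}

\begin{lem}\label{lem:deriv}
Let $s$ be safe. For every choice of signs and every $\theta$ with $|\theta-\mu|\le7s$,
$$0\le1+\Psi_s'(\theta)\le\gamma^2/2,\qquad|\Psi_s''(\theta)|\le10/s,\qquad|\Psi_s'''(\theta)|\le101/s^2.$$
Also, $|\hat\theta_s-\mu|\le2|\Psi_s(\mu)|\le2s$.
\end{lem}
\begin{proof}
Rescale so that $\mu=0$ and $s=1$. Then $\frac1n\sum_i\min\{(X_i-\theta)^2,c^2\}\le2Q(1)+2\theta^2\le100$. The derivative bounds follow from Lemma \ref{lem:psi}, Cauchy--Schwarz, and $\lambda+50/L\le\gamma^2/2$. The last claim holds because $|\Psi_1(0)|\le\sqrt{A(1)}\le1$ and $\Psi_1'\le-1/2$ on $[-7,7]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:error}]
Again take $\mu=0$ and $s=1$, and drop $s$ from the notation. Let $W=\Psi(0)$, $B=-\Psi'(0)$, and $W_2=\Psi''(0)$. Since $\psi'$ is even, $B$ is nonrandom. Since $\psi$ and $\psi''$ are odd, $W$ and $W_2$ are linear in the signs, with $\E[W^2]=A/n$ and $\E[W_2^2]\le Q/n$. The fourth moment bound follows from $|\hat\theta|\le2|W|$.

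Taylor's theorem gives $0=W-B\hat\theta+W_2\hat\theta^2/2+O(|\hat\theta|^3)$. Thus $\hat\theta-W/B=O(|W_2|W^2+|W|^3)$, while $|\hat\theta+W/B|\le4|W|$. Multiplying these and applying H\"older's inequality,
$$\E[\hat\theta^2]\le\frac{A}{nB^2}+O\left(\E[|W_2||W|^3+W^4]\right)=\frac{A}{nB^2}+O\left(\frac1{n^2}\right).$$
By Lemma \ref{lem:psi}, $B\ge1-\lambda-1/c^2\ge1-\gamma/2$, so $B^2\ge1-\gamma\ge A$. Averaging \eqref{eq:key} over the $y_i$ now gives
$$\frac A{B^2}=A+\frac A{B^2}(1-B^2)\le A+2(1-B)\le v+2\lambda.$$
The result follows from \eqref{eq:params}.
\end{proof}

\subsection{Releasing the Softly Clipped Mean}

For fixed $\theta$, the query $\Psi_s(\theta)$ has sensitivity at most $2ms/n$. We approach its root by noisy iteration and spend nearly the whole budget on the last step. The earlier steps serve to make the bias very small.

\paragraph{Procedure \textsf{Refine}.} The inputs are a scale $s$, a closed interval $I$, and a noise variable $Z$ of mean zero. Let $K=\lceil\log N\rceil$, let $I'=I+[-3s,3s]$, and let $\theta_0$ be the midpoint of $I$. For $k=1,\dots,K$, set
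$$\theta_k=F(\theta_{k-1})+\frac{2ms}{n}Z_k,\qquad\text{where}\quad F(\theta)=[\theta]_{I'}+\Psi_s([\theta]_{I'}).$$
The $Z_k$ are independent, with $Z_k\leftarrow\Lap{1/(\eps\gamma^{K-k})}$ for $k<K$ and $Z_K=Z$. Return $\theta_K$.

\begin{lem}\label{lem:refine}
Fix the dataset. If $s$ is safe and $\mu\in I\subseteq[\mu-4s,\mu+4s]$, then
$$\E[(\theta_K-\hat\theta_s)^2]\le\frac{4m^2s^2}{n^2}\E[Z^2]+\frac{9\gamma^2m^2s^2}{N^2}\qquad\text{and}\qquad|\E[\theta_K]-\hat\theta_s|\le\frac{360\,m^2s}{\gamma^2N^2}.$$
\end{lem}
\begin{proof}
Take $\mu=0$ and $s=1$, and put $q=\gamma^2/2$. By Lemma \ref{lem:deriv}, $[\hat\theta-1,\hat\theta+1]\subseteq I'\subseteq[-7,7]$, the map $F$ is $q$-Lipschitz, and $F(\hat\theta)=\hat\theta$.

Let $d_k=\theta_k-\hat\theta$ and $\rho_k=m\gamma^{k-K}/N$. Then $|d_0|\le6$, $\rho_0\ge1$, and $\rho_{k-1}=\rho_k/\gamma$. For $k<K$, the noise added at step $k$ has variance $8\rho_k^2$, so $\E[d_k^2]\le q^2\E[d_{k-1}^2]+8\rho_k^2$. By induction, $\E[d_k^2]\le36\rho_k^2$ for $k<K$. One more step gives the first claim.

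For every $d\in\RR$, we have $|F(\hat\theta+d)-\hat\theta-F'(\hat\theta)d|\le5d^2$. This is Taylor's theorem if $|d|\le1$. Otherwise the left side is at most $2q|d|$. The noise has mean zero, so
$$|\E[d_k]|\le q\,|\E[d_{k-1}]|+180\rho_k^2/\gamma^2.$$
By induction, $|\E[d_k]|\le360\rho_k^2/\gamma^2$ for all $k\le K$.
\end{proof}

\section{Mean Estimation via the Softly Clipped Mean}

It remains to choose $I$ and $s$ privately, from the same data. Assume that $\mu\in[a,b]$, and put
$$w=\lsig/N,\qquad\overline v=\max\{v,w^2\}.$$

\subsection{Choice of Interval}

The endpoints of $I$ are approximate quartiles. Let
$$G(\theta)=\frac1n\sum_{i=1}^n\left[\frac{[X_i]_{[a-w,b+w]}-\theta}{w}\right]_{[-1,1]}.$$
This function is nonincreasing and $(1/w)$-Lipschitz, and it has sensitivity $2/n$. It equals $1$ at $a-2w$ and $-1$ at $b+2w$.

\paragraph{Procedure \textsf{Locate}.} Let $\eta=1/100$, and let $T$ be the least odd integer that is at least $\eta^{-2}\log(50RN)$. Run the following search once with $f=G-\frac12$ and once with $f=G+\frac12$. Start from the uniform density $g_1$ on $[a-3w,b+3w]$. For $t=1,\dots,T$, let $z_t$ be the median of $g_t$, draw $\zeta_t\leftarrow\Lap{\eta}$, and set
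$$u_t=[f(z_t)+\zeta_t]_{[-2,2]},\qquad g_{t+1}(z)=g_t(z)\left(1+\eta u_t\sign(z-z_t)\right).$$
The result of the search is the median of $z_1,\dots,z_T$. Return the closed interval $I$ between the two results.

\medskip
The procedure makes $2T$ queries, each of which is $(200/n)$-DP.

\begin{lem}\label{lem:locate}
There is an event $E_1$ of probability at least $1-R^{-2}N^{-4}$ on which the following hold.
\begin{enumerate}
\item If $|G(\mu)|<1/4$, then $\mu\in I$.
\item $I\subseteq[\mu-4s,\mu+4s]$ for $s=\sqrt{\overline v}$ and for every safe $s\ge w$.
\end{enumerate}
In addition, $\PP[|G(\mu)|\ge1/4]\le2e^{-n/32}$.
\end{lem}
\begin{proof}
Let $E_1$ be the event that $\sum_t|\zeta_t|\le4\eta T$ in both searches. As $\E[e^{|\zeta_t|/2\eta}]=2$, it fails with probability at most $2(2/e^2)^T\le R^{-2}N^{-4}$.

Consider one search. Each $g_t$ is a probability density, because each update is made at a median. The function $f$ has a root in $[a-2w,b+2w]$. Some point $z$ within $\eta w$ of this root has $g_{T+1}(z)\le1/(2\eta w)$, and this point has $|f(z)|\le\eta$. By monotonicity, $f(z_t)\sign(z-z_t)\ge|f(z_t)|-2\eta$. Also $|u_t-f(z_t)|\le|\zeta_t|$ and $b-a+6w\le RNw$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
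$$\eta^2T\ge\log(50RN)\ge\log\frac{g_{T+1}(z)}{g_1(z)}\ge\eta\sum_{t=1}^T\left(|f(z_t)|-|\zeta_t|-6\eta\right).$$
On $E_1$, the average of $|f(z_t)|$ is therefore at most $11\eta<1/8$. So more than half of the $z_t$ lie in the interval $\{|f|\le1/4\}$, and so does their median.

It follows that $\{|G|<1/4\}\subseteq I\subseteq\{|G|\le3/4\}$, which gives the first item. For $s$ as in the second item, at most $n/9$ of the $y_i$ exceed $3s$. Hence $|G(\theta)|\ge7/9>3/4$ whenever $|\theta-\mu|>3s+w$, which gives the second item. Finally, $G(\mu)=\frac1n\sum_i\xi_i\min\{y_i/w,1\}$, which gives the tail bound.
\end{proof}

\subsection{Choice of Scale}

We want a safe scale not much larger than $\sqrt v$. We cannot evaluate $Q$ without knowing $\mu$, so we use
$$U(s)=\binom n2^{-1}\sum_{i<k}\min\left\{\frac{(X_i-X_k)^2}{2s^2},\,2H^2\right\}.$$
This is nonincreasing in $s$ and has sensitivity $4H^2/n$. Let $U^*(s)=\E[U(s)]$, where the expectation is over the signs. The important property of $U$ is that it fluctuates on the order of $1/n$, rather than $1/\sqrt n$.

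\begin{lem}\label{lem:U}
For all $s>0$,
$$U(s)\le\frac{nv}{(n-1)s^2},\qquad U^*(s)\ge Q(s),\qquad\E[(U(s)-U^*(s))^2]^{1/2}\le\frac{3Q(s)}{n}.$$
\end{lem}
\begin{proof}
Take $s=1$. Without the truncation, $U$ is the unbiased sample variance. This gives the first bound.

Let $g(u)=\min\{u^2/2,2H^2\}$ and $z_i=\min\{y_i,H\}$. Then
$$g(X_i-X_k)=g^+_{ik}-\xi_i\xi_kg^-_{ik},\qquad\text{where}\quad g^\pm_{ik}=\frac{g(y_i+y_k)\pm g(y_i-y_k)}2.$$
If $y_i+y_k\le2H$, then $g^+_{ik}=(y_i^2+y_k^2)/2$. Otherwise $g^+_{ik}\ge H^2$. In both cases $g^+_{ik}\ge(z_i^2+z_k^2)/2$, which gives the second bound.

The function $g$ is $\frac12$-Lipschitz in $u^2$, is $2H$-Lipschitz in $|u|$, and is bounded by $2H^2$. Therefore
$$0\le g^-_{ik}\le\min\{y_iy_k,\,2Hy_i,\,2Hy_k,\,H^2\}\le2z_iz_k.$$
The products $\xi_i\xi_k$ are orthonormal. So the variance of $U$ is at most $\binom n2^{-2}\cdot2(nQ)^2=8Q^2/(n-1)^2\le9Q^2/n^2$.
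\end{proof}

\paragraph{Procedure \textsf{Scale}.} Let $s_j=w(1+\gamma)^j$ for $0\le j\le j_{\max}$, where $j_{\max}$ is the first index with $s_j\ge2NR\lsig$. Independently draw $\tau$ uniformly from $[1-4\gamma,1-3\gamma]$, $\nu\leftarrow\Lap{8H^2/\gamma N}$, and $\nu_j\leftarrow\Lap{16H^2/\gamma N}$. Let $J$ be the first $j$ with $U(s_j)+\nu_j\le\tau+\nu$, or $j_{\max}$ if there is none. Return $s_J$.

\medskip
By Lemma \ref{lem:svt}, this is $\gamma\eps$-DP. For the analysis, let $J^*$ be the index obtained with $U^*$ in place of $U$, using the same $\tau$, $\nu$, and $\nu_j$. It is independent of the signs. Define the nonrandom set
$$\mathcal G=\{j:s_j\text{ is safe and }s_j^2\le(1+10\gamma)\overline v\}.$$
Let $E_2$ be the event that $J\in\mathcal G$ and that $|\nu|$ and all $|\nu_j|$ are at most $\gamma/2$.

\begin{lem}\label{lem:scale}
Suppose that $\overline v\le(NR\lsig)^2$. Then $\PP[E_2]\ge1-O(\gamma L/N^2)$, and $J^*\in\mathcal G$ on $E_2$.
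\end{lem}
\begin{proof}
We have $j_{\max}=O(\log(RN)/\gamma)=O(N^3)$ and $H^2/\gamma^2=O(\log^2N)$. So the probability that some noise variable exceeds $\gamma/2$ in magnitude is at most $(j_{\max}+2)e^{-\gamma^2N/32H^2}=O(N^{-2})$. Assume that none does.

If the test fails at $j$, then $U(s_j)>1-5\gamma$. By Lemma \ref{lem:U},
$$(1+\gamma)^2s_j^2\le\frac{(1+\gamma)^2nv}{(n-1)(1-5\gamma)}\le(1+10\gamma)v.$$
Since $s_0^2\le\overline v$ and $s_{j_{\max}}^2\ge4\overline v$, the test passes before $j_{\max}$. Moreover, $s_J^2\le(1+10\gamma)\overline v$ and $U(s_J)\le1-2\gamma$. The same reasoning applies to $J^*$ and $U^*$. As $Q\le U^*$, we conclude that $J^*\in\mathcal G$.

It remains to bound the probability that $s_J$ is unsafe. Let $s$ be the largest unsafe grid point, if there is one. If $s_J$ is unsafe, then $U(s)\le U(s_J)\le1-2\gamma\le(1-\gamma)Q(s)$. Hence $U^*(s)-U(s)\ge\gamma Q(s)$. By Chebyshev's inequality, this has probability at most $9/(\gamma n)^2$. Now apply \eqref{eq:params}.
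\end{proof}

Next we show that choosing the scale from the data does not spoil Proposition \ref{prop:error}.

\begin{lem}\label{lem:reuse}
Suppose that $\overline v\le(NR\lsig)^2$, and let $D_j=(\hat\theta_{s_j}-\mu)^2$. Then
$$\E[D_J\mathbb I_{E_2}]\le\min\left\{\frac vn+O\left(\frac{\gamma L\overline v}{N^2}\right),\ \frac{14\overline v}{\gamma n}\right\}.$$
\end{lem}
\begin{proof}
For any $x>0$, summing a geometric series gives $\sum_{s_j\le x}s_j^2\le x^2/\gamma$. In particular, $\sum_{j\in\mathcal G}s_j^2\le2\overline v/\gamma$. By Proposition \ref{prop:error},
\begin{equation}\label{eq:crude}
\E[D_J\mathbb I_{E_2}]\le\sum_{j\in\mathcal G}\E[D_j^2]^{1/2}\le\frac7n\sum_{j\in\mathcal G}s_j^2A(s_j)\le\frac{14\overline v}{\gamma n}.
\end{equation}
For the other bound, let $s_{\min}=\min_{j\in\mathcal G}s_j$. There are two cases.

\emph{Case 1: $s_{\min}<\gamma^2\sqrt{\overline v}$.} Since $s_{\min}\ge w$, we have $\overline v=v$. If $s\ge\gamma\sqrt v$, then $\gamma s$ is safe, so
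$$A(s)\le\frac1n\sum_i\min\{y_i^2/s^2,m^2\}=\gamma^2Q(\gamma s)\le\gamma^2.$$
Splitting the last sum in \eqref{eq:crude} at $\gamma\sqrt v$ gives $\E[D_J\mathbb I_{E_2}]\le\frac7n(\gamma v+2\gamma v)\le v/n$.

\emph{Case 2: $s_{\min}\ge\gamma^2\sqrt{\overline v}$.} Now $|\mathcal G|=O(\gamma^{-1}\log(1/\gamma))=O(\gamma^{-2})$. Since $J^*$ is independent of the signs, Lemma \ref{lem:scale} and Proposition \ref{prop:error} give
$$\E[D_J\mathbb I_{E_2}\mathbb I_{J=J^*}]\le\sum_{j\in\mathcal G}\PP[J^*=j]\,\E[D_j]\le\frac vn+O\left(\frac{\overline v}{N^2}\right).$$
Suppose that $E_2$ holds and $J\ne J^*$. Then the two tests disagree at $k=\min\{J,J^*\}\in\mathcal G$. So $\tau$ lies between $U(s_k)+\nu_k-\nu$ and $U^*(s_k)+\nu_k-\nu$. For each fixed $k$, conditioned on everything except $\tau$, this has probability at most $|U(s_k)-U^*(s_k)|/\gamma$. The $D_j$ do not depend on $\tau$. By Cauchy--Schwarz, \eqref{eq:crude}, and Lemma \ref{lem:U},
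$$\E[D_J\mathbb I_{E_2}\mathbb I_{J\ne J^*}]\le\frac1\gamma\sum_{j,k\in\mathcal G}\E\big[D_j\,|U(s_k)-U^*(s_k)|\big]\le\frac1\gamma\cdot\frac{14\overline v}{\gamma n}\cdot\frac{3|\mathcal G|}n=O\left(\frac{\overline v}{\gamma^4n^2}\right).$$
Adding the two bounds and using \eqref{eq:params} completes the proof.
\end{proof}

\subsection{The Algorithm}

The share of the budget spent before the last step of \textsf{Refine} is at most
$$\beta:=3\gamma+2T\left(\frac{200}N\right)^p=O\left(L^{-1/5}+\frac{\log R}{N^p}\right).$$
For sufficiently large $C_0$, we have $\beta\le1/10$. Combining the three procedures gives the following result.

\begin{thm}\label{thm:main}
Let $Z$ be $(1-\beta)^{1/p}\eps$-admissible with mean zero. Define $M$ as follows. Compute $I$ by \textsf{Locate}, $s_J$ by \textsf{Scale}, and $\theta_K$ by \textsf{Refine} with inputs $s_J$, $I$, and $Z$. Output $[[\theta_K]_I]_{[a,b]}$.

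Then $M$ is $\eps$-private. For every $\mu\in[a,b]$ and every fixed $y$ in the model \eqref{eq:model},
$$\E[(M(X)-\mu)^2]\le\frac vn+(8+O(\gamma))\,\E[Z^2]\,\frac{L\overline v}{n^2}.$$
\end{thm}
\begin{proof}
We add up the $p$th powers of the privacy parameters. \textsf{Locate} contributes $2T(200/n)^p$, and \textsf{Scale} contributes $(\gamma\eps)^p$. The first $K-1$ steps of \textsf{Refine} contribute at most $2\gamma\eps^p$, and the last contributes $(1-\beta)\eps^p$. The total is at most $\eps^p$, so $M$ is $\eps$-private on all inputs.

For accuracy, recall that $\E[Z^2]=\Omega(1/\eps^2)$. So terms of size $O(\gamma L\overline v/N^2)$ can be absorbed into the claimed bound. Call such terms \emph{negligible}. The squared error never exceeds $(R\lsig)^2$. This is negligible if $\overline v>(NR\lsig)^2$, so assume otherwise.

Let $E=E_1\cap E_2\cap\{|G(\mu)|<1/4\}$. The complement of $E_1$ contributes at most $\lsig^2/N^4\le\overline v/N^2$ to the error. On $E_1\setminus E$, the squared error is at most $16\overline v$, and this event has probability $O(\gamma L/N^2)$, by Lemmas \ref{lem:locate} and \ref{lem:scale}. Both contributions are negligible.

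On $E$, the scale $s_J$ is safe, $s_J^2\le(1+10\gamma)\overline v$, and $\mu\in I\subseteq[\mu-4s_J,\mu+4s_J]$. In particular, $|M(X)-\mu|\le|\theta_K-\mu|$. The event $E$ does not depend on the noise in \textsf{Refine}. Conditioning on everything else, expanding the square around $\hat\theta_{s_J}$, and applying Lemma \ref{lem:refine}, we get
\begin{align*}
\E[(\theta_K-\mu)^2\mathbb I_E]\le{}&\E[D_J\mathbb I_E]+O\left(\frac{L\sqrt{\overline v}}{\gamma^2N^2}\right)\E[D_J\mathbb I_E]^{1/2}\\
&+(1+10\gamma)\overline v\left(\frac{4m^2}{n^2}\E[Z^2]+\frac{9\gamma^2m^2}{N^2}\right).
\end{align*}
By Lemma \ref{lem:reuse}, the first term is at most $v/n$ plus a negligible term. By the same lemma, the second is $O(L\overline v/(\gamma^{5/2}\sqrt nN^2))$, which is negligible because $n\ge\gamma^{-7}$. Since $m^2\le2L+3$, the third is at most $(8+O(\gamma))\E[Z^2]L\overline v/n^2$.
\end{proof}

Averaging over the magnitudes gives our main result.

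\begin{cor}\label{cor:main}
Let $n\ge C_0(\log R)^{1/p}/\eps$. There is an $\eps$-private algorithm $M$ such that, for every $\sigma\ge\lsig$ and every symmetric distribution $\mathcal D$ with mean $\mu\in[a,b]$ and variance at most $\sigma^2$,
$$\E_{X\leftarrow\mathcal D^n}\left[(M(X)-\mu)^2\right]\le\frac{\sigma^2}n+\left(8+O\left(L^{-1/10}+\sqrt{\frac{\log R}{(n\eps)^p}}\right)\right)V_p(\eps)\,\frac{\sigma^2L}{n^2},$$
where $L=\max\{L_0,\log(n\eps^2)\}$.
\end{cor}
\begin{proof}
By Lemma \ref{lem:cont}, we can choose $Z$ in Theorem \ref{thm:main} with $\E[Z^2]\le(1+O(\sqrt\beta))V_p(\eps)$. Apply that theorem conditionally on $y$. Then use $\E[v]\le\sigma^2$ and $\E[\overline v]\le\sigma^2+w^2\le(1+O(\gamma))\sigma^2$.
\end{proof}

Since $L=\Theta(\log(2+n\eps^2))$ and $V_p(\eps)=\Theta(1/\eps^2)$, this proves Theorem \ref{thm:intro-main}. Together with Theorem \ref{thm:lb}, it also proves Theorem \ref{thm:intro-exact}.

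Optimal noise is needed only for the exact constant. Under CDP, taking $Z$ to be Gaussian gives the error bound $\sigma^2/n+(8+O(\beta))\sigma^2L/(n\eps)^2$. The algorithm then uses $\mathrm{poly}(n)$ real arithmetic operations, noise samples, and evaluations of $\psi$.

\end{document}
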